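# A necessary and sufficient condition for generic almost-global consensus on star boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that average their neighbors' states and project radially onto star boundaries in $\mathbb R^d$ reach consensus if and only if $v(X_0)X_0\ne0$, where $v(X_0)$ is a limit taken along the whole trajectory (Sidorenko and Thunberg, 2026a). We determine the graphs and dimensions for which this condition generically holds at almost all initial states. For a strongly connected directed graph on $n$ nodes, let $\kappa$ be $1$ for a path, $2$ for a ring, $n-2$ for any other bipartite graph, and $n-1$ otherwise. If $d>\kappa$, consensus is almost global for all weights and generic admissible boundaries. If $d\le\kappa$, it fails on an open set of weights, boundaries and initial states. For Euclidean spheres, and for $l_p$-spheres on paths and rings, the positive result needs no genericity. We also show that every trajectory approaches a subspace of dimension at most $\kappa$ at a linear rate.

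## 1 Introduction

Repeated averaging over a strongly connected network produces agreement in Euclidean space. When the states are confined to a closed surface, agreement can fail, as it does in cyclic pursuit on the circle (Sarlette and Sepulchre, 2009). The natural goal is then *almost-global consensus*, that is, consensus from all initial states outside a set of measure zero.

We consider the algorithm of Sidorenko and Thunberg (2026a), in which each of $n$ agents projects a weighted sum of states onto the boundary of a star-convex set in $\mathbb R^d$. Their main theorem says that the directions reach consensus exactly when $v(X_0)X_0\ne0$. The vector $v(X_0)$ depends on the entire future of the initial state $X_0$. They verify the condition for almost all $X_0$ when $d\ge n$, and conjecture that this restriction is unnecessary.

Two further results concern the Euclidean sphere. For symmetric, sufficiently diagonally dominant weights and $d\ge3$, almost no trajectory converges to a non-consensus fixed point (Thunberg and Sidorenko, 2026). This parallels the continuous-time theorem of Markdahl et al. (2018). For non-symmetric weights, Sidorenko and Thunberg (2026b) construct attracting rotations for $d=2$, $n\ge3$ and for $d=3$, $n\ge6$. The conjecture is therefore false in general, and it remains to find the networks for which it is true.

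The main contribution of this paper answers that question, for generic boundaries, on every strongly connected graph and in every dimension. The condition is $d>\kappa(\mathcal G)$, where $\kappa(\mathcal G)$ can be read off the graph (Theorem 1). In particular, $d\ge n$ improves to $d\ge3$ on rings with arbitrary non-symmetric weights, and to $d\ge2$ on paths. Conversely, every graph carries a robust counterexample in every dimension $2\le d\le\kappa(\mathcal G)$. Theorem 2 removes genericity for the standard boundaries, and Proposition 1 constrains the trajectories that do not reach consensus.

Several known ideas enter the proofs.

- Sign patterns of minors on paths and rings go back to Karlin and McGregor (1959); see Weiss and Margaliot (2021) for their use in systems theory.
- The combinatorics behind $\kappa$ is the classification of balanced exterior powers by Mallory et al. (2013).
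- Lemma 6 belongs to the theory of semigroups acting on flag manifolds (San Martin and Tonelli, 1995). It is close in spirit to the dichotomy of Bonatti et al. (2003).
- Lemma 3 is an accessibility argument of a standard type (Jakubczyk and Sontag, 1990).
- Stabilization by time-varying decentralized gains goes back to Anderson and Moore (1981).

We prove the versions we need. Apart from textbook facts and the criterion $v(X_0)X_0\ne0$, the only result used without proof is a theorem of Bochi and Gourmelon (2009).

Section 2 fixes notation and Section 3 states the problem. Section 4 develops the tools, and Section 5 contains the main results. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminary notation and definitions

### 2.1 Vectors, matrices and graphs

Throughout, $n,d\ge2$. Vectors in $\mathbb R^d$ are rows, and vectors in $\mathbb R^n$ are columns unless stated otherwise. We write $[M]_i$ for the $i$-th row of $M$, $\mathbf 1$ for the vector of ones, and $E_{ij}=e_ie_j^T$. Inequalities are entrywise, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Positive constants $c,C$ may change from line to line.

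Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are ordered by nonincreasing modulus. The compound $M^{(k)}$ is the matrix of $k\times k$ minors of $M$. It represents $M$ in the basis $e_J=e_{j_1}\wedge\dots\wedge e_{j_k}$, $J=\{j_1<\dots<j_k\}$. Its eigenvalues and singular values are the $k$-fold products of those of $M$.

Let $\mathcal G$ be a strongly connected directed graph on $\{1,\dots,n\}$, with loops not counted as edges. A *weight matrix* $A=[a_{ij}]$ is nonnegative with positive diagonal, and for $i\ne j$ it has $a_{ij}>0$ exactly when $(i,j)$ is an edge. The words *path*, *ring* (cycle) and *bipartite*, applied to $\mathcal G$, refer to its underlying simple undirected graph.

**Definition 1.**
$$
\kappa=\kappa(\mathcal G)=\begin{cases}1&\text{if $\mathcal G$ is a path},\\ 2&\text{if $\mathcal G$ is a ring},\\ n-2&\text{if $\mathcal G$ is any other bipartite graph},\\ n-1&\text{otherwise.}\end{cases}
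$$

A *placement* is a set $J$ of $k$ nodes, each holding a token. A *move* slides a token from $j$ to an adjacent vacant node $i$, giving a placement $J'$. The move is *forward* if $(i,j)$ is an edge. Replacing $e_j$ by $e_i$ in $e_J$ gives $\pm e_{J'}$, and this is the *sign* of the move and of its reverse. Along a closed sequence of moves, the product of the signs is the sign of the resulting permutation of the tokens. We call $k\in\{0,\dots,n\}$ *balanced* if this product is always $+1$.

### 2.2 Star boundaries and radial projections

A *directional function* is a continuous $\gamma:\mathbb S^{d-1}\to(0,\infty)$. Its *star boundary* is $\{\gamma(u)u:u\in\mathbb S^{d-1}\}$. Tuples $\bar\gamma=(\gamma_1,\dots,\gamma_n)$ carry the uniform topology.

Let $\mathbb S(n,d)$ be the set of $n\times d$ matrices with unit rows, with uniform probability measure $\mu$. The map $P$ divides each row of a matrix by its norm. The configurations lying in an open half-space form the open set
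$$
\mathcal H=\{U\in\mathbb S(n,d):Uh^T>0\text{ for some }h\in\mathbb R^d\}.
$$

## 3 Algorithm and problem formulation

### 3.1 Algorithm

Agent $i$ has a direction $u_i$ and a state $x_i$, which are the $i$-th rows of $U$ and $X$. The algorithm is
$$
x_i(t)=\gamma_i(u_i(t))\,u_i(t),\qquad U(t+1)=P(AX(t))=:F(U(t)).\tag{1}
$$
As in Sidorenko and Thunberg (2026a), we assume
$$
a_{ii}\min\gamma_i>\sum_{j\ne i}a_{ij}\max\gamma_j\quad\text{for all }i.\tag{2}
$$
The open set of tuples satisfying (2) is denoted by $\mathcal B(A)$.

It is useful to treat the radii as controls. A box $\mathcal R=\prod_i(\alpha_i,\beta_i)$ with $0<\alpha_i<\beta_i$ is *admissible* if $a_{ii}\alpha_i>\sum_{j\neq i}a_{ij}\beta_j$ for all $i$. Condition (2) says that $\bar\gamma$ takes values in such a box. The system
$$
U(t+1)=P\big(A\operatorname{diag}(r(t))U(t)\big),\qquad r(t)\in\mathcal R,\tag{3}
$$
is well defined and analytic, and (1) is the case $r_i=\gamma_i(u_i)$. The states $X(t)=\operatorname{diag}(r(t))U(t)$ satisfy
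$$
X(t+1)=B_tX(t),\qquad B_t=D_tA,\tag{4}
$$
where $D_t$ lies in a compact set of positive diagonal matrices determined by $A$ and $\mathcal R$.

Since $A\operatorname{diag}(\alpha)$ is strictly diagonally dominant, all principal minors of $A$ are positive. In particular, $A$ is invertible and $[A^{-1}]_{jj}>0$.

### 3.2 Problem formulation

*Consensus* means $u_i(t)-u_j(t)\to0$ for all $i,j$. Let $Z=Z(A,\bar\gamma)\subset\mathbb S(n,d)$ be the set of initial directions from which (1) does not reach consensus.

The normalized rows of $B_{t-1}\cdots B_0$ tend to a common positive row vector $v(X_0)$. Theorem 1 of Sidorenko and Thunberg (2026a) identifies $Z$ with the set where $v(X_0)X_0=0$. Outside $Z$, it gives linear convergence of all directions to that of $v(X_0)X_0$. Our problem is to decide when $\mu(Z)=0$.

## 4 Preliminary results

### 4.1 Collapse onto a subspace

The first lemma is the classical ergodicity of nonnegative products; compare Propositions 1 and 2 of Sidorenko and Thunberg (2026a).

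**Lemma 1.** *Let $B_0,B_1,\dots$ be nonnegative $m\times m$ matrices with a common irreducible zero pattern, positive diagonals, and positive entries in $[c_1,c_2]\subset(0,\infty)$. Put $M(t)=B_{t-1}\cdots B_0$ and $b(t)=M(t)\mathbf 1$. There is a positive row vector $v$ such that*
$$
b_i(t)\le Cb_j(t),\qquad \big\|[M(t)]_i/b_i(t)-v\big\|\le Cq^t
$$
*for all $i,j,t$, where $C$ and $q<1$ depend only on $m,c_1,c_2$.*

**Proof:** Products of $m$ consecutive factors have all their entries in a fixed compact interval of $(0,\infty)$. This gives the first bound. The rows $[M(t)]_i/b_i(t)$ evolve by convex combinations. Over $m$ steps, the coefficients are the entries of $\operatorname{diag}(b(t+m))^{-1}B_{t+m-1}\cdots B_t\operatorname{diag}(b(t))$, which are uniformly positive. The nested convex hulls of the rows therefore shrink geometrically. From time $m$ on they consist of positive vectors. ∎

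Two consequences will be used. First, $vy>0$ implies $M(t)y>0$ for large $t$. Second, a trajectory of (3) reaches consensus if and only if it enters $\mathcal H$. Necessity is clear. For sufficiency, restart at a time $t$ with $U(t)\in\mathcal H$. Then $vX(t)\ne0$, and all directions tend to that of $vX(t)$.

**Lemma 2.**

*(a) Forward moves lead from any placement to any other of the same size. If $k$ is balanced, there are signs $\chi(J)$ such that every move $J\to J'$ has sign $\chi(J)\chi(J')$. Otherwise some closed sequence of forward moves has sign $-1$.*

*(b) No $k$ with $2\le k\le\kappa$ is balanced. Consecutive balanced integers differ by at most $\kappa$.*

**Proof:** (a) Let $a\in J$ and $b\notin J$, and take a simple path from $a$ to $b$ in the forward direction. Move its last token to $b$, the preceding token to the node where the last one stood, and so on. This replaces $a$ by $b$ in $J$, and repetition gives the first claim.

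Suppose all closed forward sequences have sign $+1$. The sign of a forward sequence from a fixed placement to $J$ then depends only on $J$, as one sees by appending a fixed return sequence. Call it $\chi(J)$. Every forward move, and hence every move, has sign $\chi(J)\chi(J')$, so $k$ is balanced. This proves the other two claims.

(b) The integers $0,1,n$ are always balanced. On a path the tokens keep their order, so every $k$ is balanced. On a ring they keep their cyclic order, so every odd $k$ is balanced. Two tokens on a ring can be exchanged by sending one around, so $k=2$ is not balanced.

Any other graph has a node $o$ with three neighbors $a,b,c$. For $2\le k\le n-2$, choose a placement with $a,b$ occupied and $o,c$ vacant. The moves $a\to o\to c$, $b\to o\to a$, $c\to o\to b$ exchange two tokens, so $k$ is not balanced. For $k=n-1$, a closed sequence is a closed walk of the vacancy, and a walk of length $l$ has sign $(-1)^l$. Thus $n-1$ is balanced exactly when $\mathcal G$ is bipartite. ∎

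**Proposition 1.** *Let $\bar\gamma\in\mathcal B(A)$. There is $q\in(0,1)$ such that every trajectory of (1) has a subspace $L\subset\mathbb R^d$ with*
$$
\dim L\le\kappa(\mathcal G),\qquad \operatorname{dist}(x_i(t),L)=O(q^t)\quad\text{for all }i.
$$

**Proof:** Let $1\le k<n$ be balanced. Expand the minor $\det A[J',J]$ over bijections $\phi:J\to J'$. The arrows $j\to\phi(j)$ form disjoint paths from $J\setminus J'$ to $J'\setminus J$, together with a permutation of a remaining set $R\subset J\cap J'$.

For fixed paths, the sum over permutations of $R$ is $\operatorname{sgn}(\phi_0)\,w\det A[R,R]$. Here $w\ge0$ is the product of the weights on the paths, and $\phi_0$ follows the paths and fixes $R$. If $w>0$, then $\phi_0$ is realized by forward moves, starting at the end of each path. Its sign is therefore $\chi(J)\chi(J')$. Hence
$$
\chi(J)\chi(J')\det A[J',J]\ge0,
$$
with strict inequality if $J'=J$ or if $J\to J'$ is a forward move.

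After conjugation by $\operatorname{diag}(\chi)$, the matrices $(DA)^{(k)}$ thus satisfy Lemma 1, uniformly for $D$ in the compact set of (4). Every product $M$ of $t$ such matrices $DA$ obeys
$$
\frac{\sigma_{k+1}(M)}{\sigma_k(M)}=\frac{\sigma_2(M^{(k)})}{\sigma_1(M^{(k)})}\le Cq^t .
$$

We now apply Theorem B of Bochi and Gourmelon (2009). It states that if this bound holds for all products from a compact set of invertible matrices, then every sequence from the set has a dominated splitting of index $k$. In particular, $\mathbb R^n=W_k\oplus V_k$ with $\dim W_k=k$, and $\|M(t)z\|\le Cq^t\|M(t)y\|$ for unit vectors $z\in V_k$, $y\in W_k$. The new constants $C$ and $q<1$ depend only on the set. Consequently,
$$
\|M(t)z\|=O\big(q^t\|M(t)y\|\big)\qquad\text{for }z\in V_k,\ y\notin V_k.\tag{5}
$$
Take one $q$ for all balanced $k$, and set $V_0=\mathbb R^n$, $V_n=\{0\}$. If $k<k'$, then $V_k\setminus V_{k'}$ is nonempty by dimension. By (5), $V_{k'}\setminus V_k$ must be empty, so the spaces are nested.

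Let $k$ be the largest balanced integer such that $V_k$ contains the columns of $X_0$, and let $k'$ be the next balanced integer. The proper subspace $H=\{h:X_0h^T\in V_{k'}\}$ has codimension at most $k'-k\le\kappa$. Choose $h_0\notin H$. Since $X(t)h_0^T$ is bounded, (5) gives $X(t)h^T=O(q^t)$ for $h\in H$. Take $L=H^\perp$. ∎

### 4.2 Steering by the radii

**Lemma 3.** *Let $A$ be nonnegative, irreducible and invertible, with all $[A^{-1}]_{jj}\neq0$. For some $T$, the map*
$$
(\Omega_0,\dots,\Omega_T)\mapsto M=\Omega_TA\,\Omega_{T-1}\cdots A\,\Omega_0
$$
*from positive diagonal matrices to $\mathbb R^{n\times n}$ is a submersion on an open dense set.*

**Proof:** Let $V$ be the image of the differential, multiplied on the right by $M^{-1}$. It contains the space $\mathfrak d$ of diagonal matrices. Choose $T$ and the $\Omega_t$ to maximize $\dim V$.

Let $g$ be any product of copies of $A$ and positive diagonal matrices. The corresponding space for $gM$ contains $gVg^{-1}$ and $\mathfrak d$. Maximality gives $g^{-1}\mathfrak dg\subset V$.

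The span $W\subset V$ of these spaces is mapped into itself, hence onto itself, by each map $Y\mapsto g^{-1}Yg$. It is thus invariant under conjugation by the group that the matrices $g$ generate. This group contains $\exp(g^{-1}\mathfrak dg)$, so $[W,W]\subset W$.

By invariance under diagonal conjugation, $W$ contains $E_{ij}$ whenever one of its elements has a nonzero $(i,j)$ entry. The $(i,j)$ entry of $AE_{jj}A^{-1}$ is $a_{ij}[A^{-1}]_{jj}$, so $E_{ij}\in W$ whenever $a_{ij}>0$. Commutators along paths give all $E_{ij}$. The map is therefore a submersion at one point. Being polynomial, it is a submersion on an open dense set. ∎

A *segment* of length $T$ of a control system is specified by an initial state and $T$ controls. It is *closed* if it returns to its initial state. It is *regular* if the map from the controls to the final state is a submersion there.

**Lemma 4.** *Outside a closed null subset of $\mathbb S(n,d)\times\mathcal R^T$, a segment of (3) has pairwise non-parallel vectors $u_i(t)$, $1\le i\le n$, $0\le t\le T$.*

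**Proof:** Let $(i,s)\ne(j,t)$ with $s\le t$. The function $u_i(s)\wedge u_j(t)$ is analytic on a connected manifold, so it suffices to show that it does not vanish identically.

If it did, then $u_i(s)=u_j(t)$ near consensus. For constant $r$, the linearization at consensus is multiplication by the invertible matrix $Q=\operatorname{diag}(Ar)^{-1}A\operatorname{diag}(r)$. We would obtain $[Q^{t-s}]_j=e_i^T$. This is false for $t=s$. For $t>s$ it is false because that row has at least two positive entries. ∎

**Lemma 5.** *Suppose a smooth control system with an open control set has a regular closed segment of length $T$. Let $m\ge2$, and let $\mathcal D$ be an open dense set of segments of length $(m-1)T$. Arbitrarily near the $m$-fold repetition there is a closed segment of $m$ regular blocks in which any $m-1$ cyclically consecutive blocks form an element of $\mathcal D$.*

**Proof:** Perturb $m-1$ consecutive blocks into $\mathcal D$. By the implicit function theorem, a small change of the controls in the remaining block closes the segment again. Repeat for each choice of the remaining block. Regularity and the memberships already obtained are open conditions, so they survive small perturbations. ∎

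### 4.3 Closed trajectories when $d\le\kappa$

**Lemma 6.** *Let $2\le d<n$, and let $\mathcal S\subset GL(n,\mathbb R)$ be an open semigroup. Suppose that for each $k\in\{2,\dots,d\}$ some element of $\mathcal S$ has $|\lambda_k|=|\lambda_{k+1}|$. Then some element of $\mathcal S$ has a positive eigenvalue of geometric multiplicity at least $d$.*

**Proof:** *Step 1.* For each $g\in\mathcal S$, some diagonalizable element of $\mathcal S$ has eigenvalues $|\lambda_j(g)|^m$ for an integer $m\ge1$. To see this, put $g$ in real block triangular form. Collect conjugate pairs and pairs of equal real eigenvalues in $2\times2$ blocks, so that the remaining eigenvalues are distinct. Perturb each block, keeping its determinant, so that its eigenvalues are nonreal with arguments in $\pi\mathbb Q$. Use different arguments for different blocks, and take a suitable power.

*Step 2.* A flag $f$ is a chain $f_1\subset\dots\subset f_n$ of subspaces with $\dim f_j=j$. Let $\mathcal C$ be the intersection of the orbits $\mathcal Sf'$ over all flags $f'$. Then $\mathcal S\mathcal C\subset\mathcal C$.

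Let $g\in\mathcal S$ be diagonalizable with positive eigenvalues, and let $f$ be the flag of an eigenbasis ordered by nonincreasing eigenvalue. We claim that $f\in\mathcal C$. By openness we may assume that the eigenvalues decrease strictly. Then $g^mf''\to f$ for a dense set of flags $f''$, namely the images of $f$ under unit lower triangular matrices in this basis. Every orbit $\mathcal Sf'$ is open and so contains such an $f''$. The open set $\mathcal S^{-1}f$ contains $f$, and therefore contains some $g^mf''$. This proves the claim.

A *$k$-circle* is the set of all flags with prescribed subspaces $f_j$, $j\ne k$. For $2\le k\le d$, the hypothesis, Step 1 and the claim show that $\mathcal C$ contains a whole $k$-circle. An element of $\mathcal S$ carries a point of this circle to any given $f\in\mathcal C$. Hence $\mathcal C$ contains the $k$-circle through each of its points.

*Step 3.* Fix $f\in\mathcal C$. If $gf=f$, let $\ell(g,f)\in\mathbb R^n$ list the logarithms of the moduli of the eigenvalues of $g$ on the quotients $f_j/f_{j-1}$. The set
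$$
\Lambda=\{\ell(g,f):g\in\mathcal S,\ gf=f\}
$$
is nonempty, open and closed under addition. Its positive linear combinations form an open convex cone $K$.

Let $2\le k\le d$, and let $\tau_k$ exchange coordinates $k$ and $k+1$. Suppose $y=\ell(g,f)\in\Lambda$ has $y_k\ne y_{k+1}$. Then $g$ fixes a second flag $f'$ on the $k$-circle through $f$, and $\ell(g,f')=\tau_ky$. Since $f'\in\mathcal C$, there are $g_1,g_2\in\mathcal S$ with $g_1f=f'$ and $g_2f'=f$. For all $m\geq1$,
$$
\ell(g_2g^mg_1,f)=\ell(g_2g_1,f)+m\,\tau_ky\in\Lambda .
$$
Thus $\tau_ky\in\overline K$. Such $y$ are dense in $\Lambda$, so $\tau_k$ preserves $\overline K$ and its interior $K$.

Averaging over permutations gives $y^*\in K$ with $y^*_2=\dots=y^*_{d+1}$. Write $y^*$ as a positive combination of points of $\Lambda$. Replace the coefficients by nearby rationals, and absorb the error in one of these points, using openness. An integer multiple of $y^*$ then lies in $\Lambda$. Step 1, applied to the corresponding element, completes the proof. ∎

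**Proposition 2.** *Let $d\le\kappa(\mathcal G)$. Let $N$ have positive entries on the edges of $\mathcal G$ and zeros elsewhere. For all small $\varepsilon>0$, system (3) with $A=I_n+\varepsilon N$ has a regular closed segment of rank $d$, with an admissible box $\mathcal R=(\alpha,\beta)^n$.*

**Proof:** *Step 1: a semigroup.* Let $\Gamma$ be the semigroup generated by the positive diagonal matrices and the matrices $I_n+sE_e$, where $s>0$ and $e$ is an edge. Moving a diagonal factor to the left only rescales the parameters $s$. So every element is a value of a *word map*
$$
\Psi(D,s)=D\,(I_n+s_{T-1}E_{e_{T-1}})\cdots(I_n+s_0E_{e_0}).
$$
Let $\mathcal S$ be the set of values of word maps at points where they are submersions. It is open, and $\Gamma\mathcal S\Gamma\subset\mathcal S$.

Apply Lemma 3 to the product of $I_n+sE_e$ over all edges, with $s$ small. It follows that some word map is a submersion at one point, and hence on a dense set. Therefore $I_n\in\overline{\mathcal S}$ and $\Gamma\subset\overline{\mathcal S}$.

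*Step 2: a multiple eigenvalue.* Let $2\le k\le d$, and suppose $|\lambda_k|>|\lambda_{k+1}|$ throughout $\mathcal S$. Then $\lambda_1\cdots\lambda_k$ is real, nonzero and continuous on $\mathcal S$. Each $g\in\mathcal S$ is joined to $I_n$ by a path in $\Gamma$, and hence to $g^2$ by a path in $\mathcal S$. The product is therefore positive, and the spectral radius of $g^{(k)}$ is an eigenvalue. This property passes to the closed semigroup $\mathcal W=\overline{\{g^{(k)}:g\in\Gamma\}}$.

Limits of diagonal matrices show that $\mathcal W$ contains each projection $e_Je_J^T$. Placing $(I_n+E_{ij})^{(k)}$ between two such projections gives $\pm e_{J'}e_J^T\in\mathcal W$ for each forward move, with the sign of that move. By Lemma 2, $\mathcal W$ contains some $-e_Je_J^T$. Its spectral radius is not an eigenvalue, a contradiction.

Lemma 6 now applies. After rescaling, we obtain an $n\times d$ matrix $Y$ of rank $d$ with $\Psi(D,s)Y=Y$, at a point where $\Psi$ is a submersion.

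*Step 3: small steps.* Apply Lemma 5 with $m=2$ to the one-step system $Y\mapsto\Psi(D,s)Y$. Passing to the doubled word, we may assume that all intermediate matrices
$$
Y(0)=Y,\qquad Y(t+1)=(I_n+s_tE_{e_t})Y(t)
$$
have pairwise independent rows. The map $s\mapsto P(Y(T))$ is a submersion at our point $s$, with value $P(Y)$.

The row norms of $(I_n+s'E_{e_t})Y(t)$, $0\le s'\le s_t$, lie in an interval $[m_0,m_1]$ with $m_0>0$. Splitting factors by $I_n+sE_e=(I_n+\frac slE_e)^l$ preserves these bounds and the submersion property. We may therefore assume
$$
s_t<\bar s:=\frac{\nu m_0}{5\bar\nu m_1}\quad\text{for all }t,
$$
where $\nu$ is the smallest positive entry of $N$ and $\bar\nu$ is its largest row sum.

*Step 4: realization.* For $e_t=(i,j)$, put $K_t=(s_t/(\varepsilon N_{ij}))^{1/2}$. Let $R_t$ be diagonal with $j$-th entry $K_t$, $i$-th entry $1/K_t$, and all other entries $1$. Then
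$$
R_t^{-1}AR_t=I_n+s_tE_{ij}+O(\sqrt\varepsilon),
$$
locally in $C^1$ with respect to $s_t$. Redefine $Y(t+1)=R_t^{-1}AR_tY(t)$. For small $\varepsilon$, a small change of $s$ restores $P(Y(T))=P(Y)$, and the map remains a submersion. All row norms then lie in $(m_0/2,2m_1)$, and $1\le K_t\le K:=(\bar s/(\varepsilon\nu))^{1/2}$.

Let $U(t)=P(Y(t))$, and let $r(t)$ list the row norms of $R_tY(t)$. These satisfy (3), with radii between $\alpha=m_0/(2K)$ and $\beta=2m_1K$. The box is admissible, because $\varepsilon\bar\nu\beta/\alpha=4/5$. The segment is closed. It is regular because the submersion $s\mapsto U(T)$ factors through the controls $r$. ∎

## 5 Main results

We begin with radii that are perturbed at random, by an arbitrarily small amount. A rank test on the initial state then guarantees consensus.

**Proposition 3.** *Let $\bar\gamma\in\mathcal B(A)$, and let $\delta>0$ be so small that the functions $\gamma_i\pm\delta$ take values in one admissible box. Run (3) with*
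$$
r_i(t)=\gamma_i(u_i(t))+\omega_i(t),
$$
*where the $\omega_i(t)$ are independent and uniform on $(-\delta,\delta)$. There are $C$ and $q<1$ such that $\Pr(U(t)\notin\mathcal H)\le Cq^t$ whenever $\operatorname{rank}U(0)>\kappa(\mathcal G)$. In particular, consensus then occurs almost surely.*

**Proof:** Fix the rank $m>\kappa$. Consider the compact space of pairs $(U,V)$, where $V\subset\mathbb R^n$ is an $m$-dimensional subspace containing the columns of $U$. A step of (3) is multiplication by $\hat B=\operatorname{diag}(\rho)^{-1}A\operatorname{diag}(r)$, where $\rho$ lists the row norms of $A\operatorname{diag}(r)U$. Let it send $(U,V)$ to $(\hat BU,\hat BV)$. This map is continuous in the pair and in $\omega$.

Call a pair *good* if $V$ contains a positive vector. This property is open and is preserved by every step. When $U$ has rank $m$, it means $U\in\mathcal H$. Call a pair *trapped* if no finite sequence of noise values leads from it to a good pair. The trapped pairs form a closed set that is invariant under every step. We show that this set is empty.

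Otherwise, follow a trapped pair with zero noise and take a limit point $(U,V)$. It is trapped, and $\operatorname{rank}U\le\kappa<m$ by Proposition 1. Choose $z\in V$ and a row vector $\varphi$ with $\varphi U=0$ and $\varphi z=1$.

Take $T$ from Lemma 3. For positive diagonal $\Omega_t$, put $X(0)=\Omega_0U$ and $X(t+1)=\Omega_{t+1}AX(t)$. Consider the tuples for which all rows are nonzero and $\big|\|x_i(t)\|-\gamma_i(u_i(t))\big|<\delta$ for $t\le T$. They form a nonempty open set. By Lemma 3, their products $M$ fill a neighborhood of some matrix $M_0$. For each such $M$, the pair $(P(MU),R^{-1}MV)$ is trapped, where $R$ is the diagonal matrix of row norms of $MU$.

Take $M=M_0+y\varphi$ with $y\in\mathbb R^n$ small. Neither $P(MU)$ nor $R$ depends on $y$. Continue with zero noise, and let $v$ be the vector of Lemma 1 for the subsequent matrices $\hat B$. It does not depend on $y$ either. Since the pair never becomes good, $v$ annihilates $R^{-1}MV$. Thus $vR^{-1}(M_0z+y)=0$ for all small $y$, which is impossible.

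By compactness, there are now $T_0$ and $p_0>0$ such that every pair becomes good within $T_0$ steps with probability at least $p_0$. The rank of $U(t)$ is constant, so the Markov property gives the bound. ∎

We can now state the necessary and sufficient condition.

**Theorem 1.** *Let $\mathcal G$ be strongly connected. The condition $v(X_0)X_0\neq0$ holds for almost all initial states, for every weight matrix and generic star boundaries, if and only if*
$$
d>\kappa(\mathcal G).
$$
*More precisely:*

1. *If $d>\kappa(\mathcal G)$, then for every weight matrix $A$ the set $\{\bar\gamma:\mu(Z(A,\bar\gamma))=0\}$ is a dense $G_\delta$ in $\mathcal B(A)$. The same holds among the tuples with $\gamma_1=\dots=\gamma_n$.*
2. *If $d\le\kappa(\mathcal G)$, let $N$ be any matrix with positive entries on the edges and zeros elsewhere. For all small $\varepsilon>0$ there is a smooth, centrally symmetric star boundary, common to all agents, such that $A=I_n+\varepsilon N$ satisfies (2) and (1) has an attracting periodic orbit of rank $d$. One nonempty open set is contained in $Z$ for all sufficiently close weights and continuous boundaries.*

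**Proof of part 1:** Entering $\mathcal H$ is an open condition jointly in $U(0)$ and $\bar\gamma$. By Fatou's lemma, the set $\{\bar\gamma:\mu(Z)<\epsilon\}$ is open for each $\epsilon>0$. By Baire's theorem, it suffices to show that it is dense.

Fix $\bar\gamma$ and a small $\delta$. Start the process of Proposition 3 from the distribution $\mu$. Almost surely, $U(0)$ has rank $\min(n,d)>\kappa$. Choose $T$ with $\Pr(U(T)\in\mathcal H)>1-\epsilon$. The joint law of $U(0),r(0),\dots,r(T-1)$ is absolutely continuous. By Lemma 4, there is $\eta>0$ such that the event
$$
U(T)\in\mathcal H,\ \text{ and the points }u_i(t),\ t\le T,\text{ are pairwise more than $\eta$ apart}\tag{6}
$$
has probability greater than $1-\epsilon$.

Choose finitely many continuous functions $\psi_l$ on $\mathbb S^{d-1}$, with supports of diameter less than $\eta$ and $\sum_l\psi_l^2=1$. Let $G_l$ be standard normal variables, independent of each other and of $U(0)$, with distribution function $\Phi$. Define
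$$
\omega(u)=\delta\Big(2\Phi\Big(\sum_lG_l\psi_l(u)\Big)-1\Big).
$$
This random function is continuous, and each of its values is uniform on $(-\delta,\delta)$.

Run (1) with the boundaries $\gamma_i+\omega$, revealing each $G_l$ when it is first needed. As long as the visited points are more than $\eta$ apart, each evaluation of $\omega$ uses only unrevealed variables. Conditionally on the past, its value is uniform. The process thus has the law of the noisy process until the separation first fails, and (6) has the same probability for both.

By Fubini's theorem, some realization of $\omega$ has $\mu(Z)<\epsilon$. The perturbation is smaller than $\delta$ and is the same for all agents, which proves both density claims.

**Proof of part 2:** Put $m=(n+2)\,n(d-1)$. Proposition 2 and Lemmas 4 and 5 give a closed segment of rank $d$ made of $m$ regular blocks of length $T$. Any two times lie in some $m-1$ cyclically consecutive blocks. We may therefore take the vectors $u_i(t)$, $0\le t<mT$, pairwise non-parallel.

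Let $\xi(t)$ be a tangent variation of $U(t)$, with rows $\xi_i\perp u_i$, and let $w(t)$ be a variation of $r(t)$. Write $A\operatorname{diag}(r)U=\operatorname{diag}(\rho)U^+$, where $+$ denotes the next time. Linearization gives
$$
A\big(\operatorname{diag}(r)\xi+\operatorname{diag}(w)U\big)=\operatorname{diag}(\rho)\xi^++\operatorname{diag}(\lambda)U^+,\tag{7}
$$
where $\lambda\in\mathbb R^n$ is the variation of $\rho$. This is a linear bijection between $(\xi,w)$ and $(\xi^+,\lambda)$. Because the directions are non-parallel, it has two properties:

- (F) Solved forward, $\xi_i^+$ depends nontrivially on $w_j$ whenever $a_{ij}>0$.
- (B) Solved backward, $\xi_j$ depends nontrivially on $\lambda_j$, since $[A^{-1}]_{jj}\ne0$.

*Claim.* Any nonzero $\xi$ at the start of a block can be steered to zero in $n+2$ blocks, by inputs such that $w_j(t)=0$ whenever $\xi_j(t)=0$.

During the first $n$ blocks, choose generic inputs at the nodes where $\xi_j\neq0$ and zero inputs elsewhere. By (F), these nodes and all nodes listening to them have nonzero variation at the next time. By strong connectivity, all rows of $\xi(a)$ are nonzero at the end $a$ of these blocks.

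Now consider the affine space of solutions of (7) on $[a,a+2T]$ with this $\xi(a)$ and with $\xi(a+2T)=0$. Regularity of the second block shows that the inputs on the first block can be prescribed freely. By (F), no $\xi_j(t)$ with $a<t\le a+T$ vanishes identically on this space.

Likewise, any choice of the $\lambda(t)$ on the second block determines a solution backward from zero. Regularity of the first block joins it to $\xi(a)$. By (B), no $\xi_j(t)$ with $a+T\le t<a+2T$ vanishes identically. A solution outside finitely many proper affine subspaces has all these rows nonzero. This proves the claim.

Inputs as in the claim can be written as $w_j(t)=k_j(t)\xi_j(t)^T$ with gains $k_j(t)\perp u_j(t)$. Apply the claim in $n(d-1)$ successive rounds. In each round, use a nonzero vector in the image of the closed-loop linear map constructed so far, if there is one. The rank then drops by at least one per round until it is zero. The closed-loop map over the full period therefore vanishes.

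Using bump functions near the distinct points $\pm u_j(t)$, choose a smooth even $\gamma:\mathbb S^{d-1}\to(\alpha,\beta)$ with
$$
\gamma(u_j(t))=r_j(t),\qquad\nabla\gamma(u_j(t))=k_j(t).
$$
With this common boundary, (2) holds and $U(0)$ is a fixed point of $F^{mT}$ with zero differential. Hence the orbit is attracting, and $F^{mT}$ maps a small closed ball around $U(0)$ into its interior. Choose the ball to contain no consensus configuration. The inclusion persists under small changes of $A$ and uniformly small changes of $\bar\gamma$, so the ball remains in $Z$. ∎

The next theorem shows that the standard boundaries are not exceptional. No symmetry of the weights is assumed.

**Theorem 2.** *Suppose (2) holds and $d>\kappa(\mathcal G)$. Then $v(X_0)X_0\ne0$ for almost all initial states in each of the following cases:*

1. *the boundaries are Euclidean spheres of arbitrary radii;*
2. *$\mathcal G$ is a path or a ring, and the boundaries are $l_p$-spheres of arbitrary radii with a common $p\in[1,\infty]$;*
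3. *$\mathcal G$ is a path, and the $\gamma_i$ are arbitrary real-analytic directional functions.*

**Proof:** In cases 1 and 2, absorb the radii into the columns of $A$. All agents then share the unit sphere of a norm $|\cdot|$. In every case the $\gamma_i$ and $F$ are Lipschitz, and $B_t$ in (4) is a Lipschitz function of $X(t)$.

*Step 1: preimages of null sets under $F$ are null.* At a smooth boundary point $x_i$, let $\nu_i$ be the normal with $\nu_ix_i^T=1$. These normals are bounded. A tangent vector in the kernel of the differential of $X\mapsto P(AX)$ has the form $A^{-1}\operatorname{diag}(\lambda)AX$, where
$$
W\lambda=0,\qquad W_{ij}=[A^{-1}]_{ij}\,\nu_i[AX]_j^T .
$$
If $X$ tends to a rank-one configuration $yw$, with $y\in\mathbb R^n$ and $w\in\mathbb R^d$, then $W$ tends to $\operatorname{diag}(y)^{-1}A^{-1}\operatorname{diag}(Ay)$. This matrix is invertible by (2).

Up to a null set, each boundary is a finite union of connected analytic pieces. The pieces are the whole boundary in cases 1 and 3, its parts in the open orthants for $p<\infty$, and its open facets for $p=\infty$. One line meets the closure of every piece: the main diagonal for $p=\infty$, and a coordinate axis otherwise. Thus the analytic function $\det W$ does not vanish identically on any product of pieces. Hence $F$ is a local diffeomorphism almost everywhere, which proves the assertion.

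By Lebesgue's theorem, the points of $Z$ that are not density points of $Z$ form a null set. By Step 1, it suffices to show that every trajectory in $Z$ visits such a point. Fix a trajectory in $Z$, and take $L$ and $q$ from Proposition 1. Since $\dim L<d$, there is a unit vector $h\perp L$. Let $\pi$ be the orthogonal projection onto $L$, and write $x^\perp=x-\pi x$.

*Step 2: two inequalities.* Let $x$ and $x+\Delta$ lie on the boundary of one agent, and let $x'$ lie on the boundary of any agent. If $\|\Delta\|,\|x^\perp\|,\|x'^\perp\|\le\eta$ and $\eta$ is small, then
$$
\|\Delta\|\le C\big(\|\pi x\wedge\pi\Delta\|+\|\Delta^\perp\|\big),\tag{8}
$$
$$
\|\pi x'\wedge\pi\Delta\|\le\|\pi x\wedge\pi\Delta\|+C\eta\|\Delta\|+C\|\Delta^\perp\|,\tag{9}
$$
with $C$ independent of $\eta$.

For (8), the Lipschitz property gives $\|\Delta\|\le C\|x\wedge\Delta\|$. Expand
$$
x\wedge\Delta=\pi x\wedge\pi\Delta+\pi x\wedge\Delta^\perp+x^\perp\wedge\Delta
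$$
and absorb the last term on the left.

Inequality (9) is trivial if $\dim L=1$, which covers case 3, or if $w:=\pi\Delta=0$. Otherwise the norm is Euclidean or $L$ is a plane. In either situation there is $0<c_w\le C\|w\|$ with
$$
\|y\wedge w\|=c_w\min_{s\in\mathbb R}|y+sw|\qquad\text{for all }y\in L.
$$
For $y=\pi x'$, the minimum is at most $1+C\eta$. For $y=\pi x$, a minimizer has $|s|\le C/\|w\|$. Since $|x|=|x+\Delta|=1$, convexity and the triangle inequality give $|x+s\Delta|\ge1-|\Delta|$ for all real $s$. This second minimum is therefore at least $1-C\eta-C\|\Delta^\perp\|/\|w\|$. Subtraction gives (9).

*Step 3: separation of trajectories.* Given $0<\zeta\le\eta$, shift time so that $\|X(t)^\perp\|\le\zeta q^t$ for all $t\ge0$. Consider a second trajectory $\tilde X(t)$ for which $\epsilon=\max_i\|\tilde u_i(0)-u_i(0)\|$ is small and positive. Let $\tilde B_t$ be its matrices in (4), and put
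$$
b(t)=\tilde B_{t-1}\cdots\tilde B_0\mathbf 1,\qquad\Delta(t)=\tilde X(t)-X(t).
$$
Let $\tau\in[1,\infty]$ be the first time at which $\|\Delta(t)\|>\eta$.

The $i$-th row of $\tilde B_tX(t)$ is parallel to $x_i^+=x_i(t+1)$. Hence
$$
\pi x_i^+\wedge\pi\Delta_i^+=\sum_j[\tilde B_t]_{ij}\,\pi x_i^+\wedge\pi\Delta_j,\qquad
(\Delta^+)^\perp=\tilde B_t\Delta^\perp+(\tilde B_t-B_t)X^\perp.\tag{10}
$$
Set $g_i=\|\pi x_i\wedge\pi\Delta_i\|+\eta^{-1/2}\|\Delta_i^\perp\|$. For $t<\tau$, relations (8)–(10) give
$$
g(t+1)\le\tilde B_tg(t)+C\sqrt\eta\,\|g(t)\|\,\mathbf 1 .
$$
By Lemma 1, all entries of $b(t)$ and $b(t+1)$ are comparable. Thus $\max_ig_i(t)/b_i(t)$ grows by a factor of at most $\theta=1+C\sqrt\eta$ per step.

Fix $\eta$ so that $\theta q<1$. From now on, constants may depend on $\eta$, but not on $\zeta$ or $\epsilon$. Using (8), and the Lipschitz property for the last step, we obtain
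$$
\|\Delta(t)\|\le C\epsilon\,\theta^t\|b(t)\|\qquad\text{for all finite }t\le\tau.\tag{11}
$$

*Step 4: escape.* Suppose in addition that
$$
(\tilde u_i(0)-u_i(0))h^T\ge\epsilon/2\qquad\text{for all }i.\tag{12}
$$
For small $\zeta$, the vector $h$ is nearly tangent to the sphere at every $u_i(0)$. The directions satisfying (12) then have positive lower density at $U(0)$. They also satisfy $\Delta_i(0)h^T\ge(c-C\zeta)\epsilon$.

By (10) and (11), the quantity $\min_i\Delta_i(t)h^T/b_i(t)$ decreases by at most $C\zeta\epsilon(\theta q)^t$ at a step $t<\tau$. These losses are summable. For small $\zeta$, it follows that
$$
\tilde x_i(t)h^T\ge c\epsilon\|b(t)\|-\zeta q^t\qquad\text{for all $i$ and all finite }t\le\tau .
$$

If $\tau=\infty$, the right side is eventually positive. Indeed, $\|b(t)\|\ge c$, because $\tilde X(t)=\tilde B_{t-1}\cdots\tilde B_0\tilde X(0)$ is bounded away from zero. If $\tau<\infty$, then (11) gives $\epsilon\|b(\tau)\|\ge c\theta^{-\tau}\ge cq^\tau$. The right side is then positive at $t=\tau$, provided that $\zeta$ is small.

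In both cases $\tilde U$ enters $\mathcal H$. Thus $U(0)$ is not a density point of $Z$. ∎

**Corollary 1.** *The dimension bound in Proposition 1 is attained on every strongly connected graph. On a path, for any continuous boundaries satisfying (2) and any initial state, each direction converges linearly to $u$ or $-u$ for a common unit vector $u$.*

**Proof:** For $\kappa\ge2$, take the periodic orbit of Theorem 1 with $d=\kappa$. On a path, $L$ is a line. Condition (2) gives $u_i(t+1)u_i(t)^T>0$, so each direction eventually stays near one of the two unit vectors of $L$. ∎

## 6 Examples

*Rings.* Let each agent listen to one or both of its neighbors on a strongly connected ring, with arbitrary weights satisfying (2). On every $l_p$-sphere in $\mathbb R^3$, consensus is almost global, however large $n$ is. The attracting rotations on directed rings for $d=2$ in Sidorenko and Thunberg (2026b) show that the dimension cannot be lowered, even for $p=2$.

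*A ring with a chord.* For $n\ge4$, add one edge joining two nodes at distance two. The graph now contains a triangle, and $\kappa$ jumps from $2$ to $n-1$. Robust counterexamples appear in every dimension $2\le d<n$. The same holds for complete graphs. On these graphs the earlier condition $d\ge n$ is optimal.

*Trees.* Every tree other than a path has $\kappa=n-2$. For a hub with three leaves, consensus is almost global on generic surfaces in $\mathbb R^3$, but it fails robustly on a suitable smooth closed curve in the plane.

## 7 Conclusions

For generic star boundaries, almost-global consensus for all weights is equivalent to the inequality $d>\kappa(\mathcal G)$. Above this threshold every trajectory flattens onto a proper subspace, and a transverse perturbation moves the agents into a half-space. At or below it, a boundary can be shaped to stabilize a periodic motion of full rank.

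Two questions are not settled here. For $\kappa<d<n$, we do not describe the possible exceptional boundaries in Theorem 1, beyond excluding those of Theorem 2. Also, the boundaries in our counterexamples need not be convex, so the threshold for the Euclidean sphere alone may be lower on some graphs.
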